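# ON THE FORWARD AND BACKWARD PREDICTIVE LAWS OF STATIONARY PROCESSES AND THE GROWTH RATES OF CONVEX CORNERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_t\}$ be a stationary process on a standard Borel alphabet. The conditional distribution of $X_0$ given the past is a random measure with some law $\mu$, and the conditional distribution given the future has some law $\nu$. It is classical that $\mu$ and $\nu$ have the same mean and carry the same mutual information. We prove the converse: any two laws with the same mean and the same information, finite or infinite, are the forward and backward laws of one stationary ergodic process.

For finite alphabets we apply this to the growth rates that arise when a convex corner $\mathcal Q$ is compounded by fixed schedules, forward in time, backward in time, or by polarity. We find a single-letter formula for the supremum of the gap between any two of these rates. In particular, the largest gap between the forward and backward rates is the logarithm of the multiplicative distance from $\mathcal Q$ to the weighted $\ell_p$ balls. The same formulas give the exact exponential growth of the inclusion constants between the corresponding tensor powers of a finite-dimensional Banach lattice.

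**Key words:** stationary processes, time reversal, value of side information, maximum growth rate, convex corners, mixed norms, tensor powers, posterior matching.

## I. INTRODUCTION

Let $\mathbf X=\{X_t\}$ be a two-sided stationary process with marginal distribution $P$ on a standard Borel space $\mathcal X$. An agent who has watched the entire past knows the conditional distribution of $X_0$ given $X_{<0}=(X_{-1},X_{-2},\dots)$. This is a random probability measure, and we call its law $\mu_{\mathbf X}$ the *forward law* of the process. Such laws go back to Blackwell [5]. The *backward law* $\nu_{\mathbf X}$ is defined in the same way from the future $X_{>0}$. These laws determine the optimum expected payoff in every decision problem about $X_0$, in each direction of time.

Algoet [1] studied the problem in which the agent selects a function $q$ in a convex family $\mathcal Q$ and receives $\log q(X)$. The maximum growth exponent is
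$$W_{\mathcal Q}(P)=\sup_{q\in\mathcal Q}E_P\{\log q(X)\}.$$
From the duality between $\mathcal Q$ and its polar $\mathcal Q^\circ$ he obtained the decomposition
$$I(X;Y)=W_{\mathcal Q}(X;Y)+W_{\mathcal Q^\circ}(X;Y),$$
whose two terms are the gains from side information $Y$ in the two families.

Take $X=X_0$, and let $Y$ be either the past or the future. The left side is the same in both cases, as Shannon [16] noted in connection with reversed English text. One may ask whether the terms on the right are the same as well. More generally, one may ask for all relations between prediction from the past and prediction from the future.

For a law $\mu$ on distributions $a$, with mean $P$, let $I(\mu)=\int I(a|P)\,\mu(da)$ be the average divergence from the mean. We call $\mu$ and $\nu$ *compatible* if
$$\int a\,\mu(da)=\int a\,\nu(da)\qquad\text{and}\qquad I(\mu)=I(\nu)\in[0,\infty].\tag{1}$$
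Our main result is that **two laws are the forward and backward laws of a stationary ergodic process if and only if they are compatible**. Thus the marginal and the information are the only constraints that link the two laws.

For example, there is an ergodic binary process whose past acts on $X_0$ exactly like a given binary symmetric channel, while its future acts exactly like the erasure channel of equal capacity. There is also an ergodic process with standard normal marginals such that $X_0$ is conditionally normal with variance $1/4$ given the past, while the future reveals the sign of $X_0$ and nothing else. Existence is proved by a category argument, so the processes are not explicit.

For the applications we assume that $\mathcal X$ is finite and that $\mathcal Q$ is a convex corner. There are four natural ways to compound $\mathcal Q$ over many periods, with growth rates
$$W^{\min}_{\mathcal Q}(\mathbf X)\ \le\ W^{\to}_{\mathcal Q}(\mathbf X),\ W^{\leftarrow}_{\mathcal Q}(\mathbf X)\ \le\ W^{\max}_{\mathcal Q}(\mathbf X).$$
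The first belongs to mixtures of schedules fixed in advance, as in rate-distortion theory. The middle two belong to sequential investment [2], forward and backward in time. The last is the minimum information rate relative to mixtures of products of measures in $\mathcal Q^\circ$. We determine the supremum of each gap between these rates over all ergodic processes. For time reversal the answer is
$$\max_{\mathbf X}\,[W^\to_{\mathcal Q}(\mathbf X)-W^\leftarrow_{\mathcal Q}(\mathbf X)]=\log\inf\{\lambda:\ \mathcal B\subseteq\mathcal Q\subseteq\lambda\mathcal B\text{ for some weighted }\ell_p\text{ ball }\mathcal B\}.\tag{2}$$
The weighted $\ell_p$ balls form the interpolation scale between a single asset and a horse race that appears in Section VI.D of [1].

Several parts of this picture have precedents. Crutchfield, Ellison and Mahoney [12] showed that the predictive states of a process and of its reversal can differ. Cohen, Merhav and Weissman [11] used the invariance of entropy to bound the effect of the scanning order on the prediction of binary data. We show that their bound is attained for symmetric losses. The vanishing case of (2) is essentially the generalized Kolmogorov–Nagumo theorem on interchanging mixed norms, see [6]; what is new in (2) is the exact value. Aubrun and Müller-Hermes [3], [4] determined the asymptotic gap between injective and projective tensor powers of normed spaces. Our formulas answer the corresponding question for identity maps between positive tensor powers of finite-dimensional lattices.

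The paper is arranged as follows. Section II collects the properties of predictive laws that we need. Section III proves the main theorem. In Section IV we define the four growth rates and show that the two outer rates can be brought arbitrarily close to their elementary bounds without changing the predictive laws. Section V derives the sharp comparisons.

## II. PREDICTIVE LAWS

Logarithms are natural. We use freely the chain rule for mutual information, its continuity along increasing $\sigma$-fields, and Pinsker's inequality $\|a-a'\|^2\le2I(a|a')$, see [15] and [1, Section II].

### A. Comparison of side information

A standard Borel space is isomorphic to a compact metric space, so we assume that $\mathcal X$ is compact metric. The space $\Delta$ of distributions on $\mathcal X$ is then compact and metrizable in the weak topology.

We write $\pi(X|U)$ for the conditional distribution of $X$ given $U$, and $[X|U]$ for the law of this random element of $\Delta$. If $[X|U]=\mu$ then $I(X;U)=I(\mu)$. Every law $\mu$ arises in this way, by drawing $a$ from $\mu$ and then $X$ from $a$.

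Write $\mu'\preceq\mu$ if $\int\varphi\,d\mu'\le\int\varphi\,d\mu$ for every continuous convex function $\varphi$ on $\Delta$. By Jensen's inequality, $[X|U]\preceq[X|U,V]$. The converse is the dilation theorem of Cartier, Fell and Meyer [10], which we use in the following form. If $\mu'\preceq\mu$, there is a measurable map $\Psi:\Delta\times[0,1]\to\Delta$ such that
$$\int_0^1\Psi(a,u)\,du=a\quad\text{for all }a,\qquad \Psi\text{ carries }\mu'(da)\,du\text{ to }\mu.\tag{3}$$

Fix a dense sequence $\{f_j\}_{j\ge1}$ in the unit ball of $C(\mathcal X)$, and define the continuous convex function
$$\Phi(a)=\sum_{j\ge1}2^{-j}\Big(\int f_j\,da\Big)^2.$$
Let $\Phi(X|U)=E\{\Phi(\pi(X|U))\}$.

**Lemma 1.** If $\mu'\preceq\mu$ and $\int\Phi\,d\mu'=\int\Phi\,d\mu$, then $\mu'=\mu$. Furthermore,
$$0\le\Phi(X|U,V)-\Phi(X|U)\le2I(X;V|U).\tag{4}$$

**Proof:** If $a'$ is a conditional expectation of a random distribution $a$, then
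$$E\{\Phi(a)\}-E\{\Phi(a')\}=E\sum_j2^{-j}\Big(\int f_j\,d(a-a')\Big)^2.$$
The right side vanishes only if $a=a'$ almost surely. Together with (3) this gives the first assertion. The right side is at most $E\|a-a'\|^2$, so (4) follows from Pinsker's inequality. ∎

### B. Three properties of stationary processes

The stationary distributions on $\mathcal X^{\mathbb Z}$ form a compact metrizable convex set in the weak topology. We identify a process with its distribution, and we write $X^n=(X_1,\dots,X_n)$ and $X_s^n=(X_s,\dots,X_n)$. The first property is the classical one.

**Lemma 2.** The laws $\mu_{\mathbf X}$ and $\nu_{\mathbf X}$ of a stationary process are compatible.

**Proof:** Both have mean $P$. The divergence $D_n$ of the distribution of $X^n$ from the product measure $P^n$ can be expanded in either order:
$$D_n=\sum_{t=1}^nI(X_t;X^{t-1})=\sum_{t=1}^nI(X_t;X_{t+1}^n).\tag{5}$$
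By stationarity and monotone convergence of information, $D_n/n$ tends both to $I(X_0;X_{<0})$ and to $I(X_0;X_{>0})$. ∎

**Lemma 3.** If $\varphi$ is continuous and convex on $\Delta$, then $\int\varphi\,d\mu_{\mathbf X}$ and $\int\varphi\,d\nu_{\mathbf X}$ are lower semicontinuous in $\mathbf X$.

**Proof:** By uniform approximation we may assume that $\varphi(a)=\max_{i\le k}\int g_i\,da$, where $g_i\in C(\mathcal X)$. Then
$$\int\varphi\,d\mu_{\mathbf X}=\sup_wE\Big\{\sum_{i\le k}w_i(X_{<0})\,g_i(X_0)\Big\},$$
where $w$ ranges over measurable maps into the probability vectors of length $k$. Continuous maps are dense in $L^1$ among these, so the supremum may be restricted to them. For continuous $w$ the expectation is continuous in $\mathbf X$. The backward case is symmetric. ∎

Let $\{Y_k\}$ be a stationary process with values in $\mathcal X^m$. Its *concatenation* is obtained by writing the blocks $Y_k$ one after another and placing time $0$ at position $J$ of $Y_0$, where $J$ is uniform on $\{1,\dots,m\}$ and independent of the blocks. The concatenation is stationary. It is ergodic if $\{Y_k\}$ is, since it is a factor of a tower over $\{Y_k\}$.

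**Lemma 4.** If $\mathbf X$ is a concatenation, then $\mu_{\mathbf X}=[X_0|X_{<0},J]$ and $\nu_{\mathbf X}=[X_0|X_{>0},J]$.

**Proof:** The position of time $t$ in its block determines $J$ and is determined by it. Hence, by stationarity and the chain rule,
$$N\,I(X_0;J|X_{<0})=I(X_0,\dots,X_{N-1};J|X_{<0})\le\log m$$
for every $N$. Thus $X_0$ and $J$ are conditionally independent given the past. The same argument applies to the future. ∎

## III. PROCESSES WITH PRESCRIBED PREDICTIVE LAWS

We consider all processes whose past is no more informative than $\mu$ and whose future is no more informative than $\nu$. We show that a generic such process meets both limits exactly. This allows us to treat one direction of time at a time.

### A. The realization theorem

For compatible laws $\mu,\nu$ with mean $P$, let
$$\mathcal S=\{\mathbf X\text{ stationary}:\ \mu_{\mathbf X}\preceq\mu,\ \nu_{\mathbf X}\preceq\nu\}.$$
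This set is compact by Lemma 3. It contains the independent process with marginal $P$.

**Theorem 1.** Let $\mathcal X$ be a standard Borel space. Two laws $\mu,\nu$ on $\Delta$ are the forward and backward laws of a stationary ergodic process iff they are compatible. In that case, the ergodic processes with $\mu_{\mathbf X}=\mu$ and $\nu_{\mathbf X}=\nu$ form a dense $G_\delta$ subset of $\mathcal S$.

### B. Linking two kinds of side information

The following lemma is the main step. It joins many copies of a random variable $Y$ into a chain. In this chain the earlier copies are nearly as informative as one prescribed variable $A$, while the later copies are never more informative than another prescribed variable $B$.

**Lemma 5.** Let $Y$ take values in a standard Borel space. Let $A$ and $B$ be finite-valued variables such that all probabilities $\Pr\{A=i|Y\}$ and $\Pr\{B=j|Y\}$ are bounded below by a positive constant, and suppose $I(A;Y)<I(B;Y)$. For every $\eta>0$ there exist $N$ and random variables $(A_k,Y_k,B_k)_{1\le k\le N}$ such that

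(a) $(A_k,Y_k)$ is distributed like $(A,Y)$, and $(B_k,Y_k)$ like $(B,Y)$;

(b) $Y_k$ is conditionally independent of $Y^{k-1}$ given $A_k$, and of $Y_{k+1}^N$ given $B_k$;

(c) $\sum_{k=1}^NI(A_k;Y_k|Y^{k-1})\le\eta N$.

**Proof:** Let $R$ be the distribution of $Y$, and let $K$ be the number of values of $A$. Cut $[0,1)$ into left-closed intervals of lengths $\Pr\{A=i\}$, and let $\alpha(r)$ be the label of the interval that contains $r$ modulo $1$. Define $\beta(r)$ likewise from $B$. Put
$$f(r,y)=\frac{\Pr\{A=\alpha(r)|Y=y\}}{\Pr\{A=\alpha(r)\}},\qquad g(r,y)=\frac{\Pr\{B=\beta(r)|Y=y\}}{\Pr\{B=\beta(r)\}}.$$
These functions lie between $1/C$ and $C$ for some constant $C$. Each integrates to $1$ over a period in $r$, and also against $R(dy)$. Let
$$F_y(r)=\int_0^rf(u,y)\,du,\qquad G_y(r)=\int_0^rg(u,y)\,du,\qquad T_y=G_y^{-1}\circ F_y.$$
The map $T_y$ is an increasing piecewise linear homeomorphism of the line that commutes with integer translations. Its right derivative at $r$ is $f(r,y)/g(T_yr,y)$. On the circle $\mathbb R/\mathbb Z$ it carries $f(r,y)\,dr$ to $g(s,y)\,ds$.

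Fix shifts $\omega_1,\dots,\omega_N$ and draw $s_0$ uniformly on the circle. For $k=1,\dots,N$ set $r_k=s_{k-1}+\omega_k$, draw $Y_k$ from $f(r_k,y)R(dy)$ using fresh randomness, and set
$$s_k=T_{Y_k}r_k,\qquad A_k=\alpha(r_k),\qquad B_k=\beta(s_k).$$
If $s_{k-1}$ is uniform then so is $r_k$. The pair $(s_k,Y_k)$ then has distribution $g(s,y)\,ds\,R(dy)$, so $s_k$ is uniform as well. This proves (a).

Given $r_k$ and $Y^{k-1}$, the distribution of $Y_k$ depends only on $A_k$. The variables $Y_{k+1}^N$ depend on the first $k$ steps only through $s_k$. Hence the conditional distribution of $Y_k$ given $s_k$ and $Y_{k+1}^N$ is $g(s_k,y)R(dy)$, which depends only on $B_k$. This proves (b). Both (a) and (b) hold for every choice of shifts.

It remains to choose the shifts so that (c) holds. Since $A_k$ is a function of $s_0$ and $Y^{k-1}$, the sum in (c) is at most $I(s_0;Y^N)$. Let $r_k(s)$ be the orbit that starts at $s$ instead of $s_0$ and is driven by the same shifts and the same $Y^N$. Then
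$$I(s_0;Y^N)=E\Big\{\log\frac{\Lambda(s_0)}{\int_0^1\Lambda(s)\,ds}\Big\},\qquad \Lambda(s)=\prod_{k=1}^Nf(r_k(s),Y_k).\tag{6}$$
We bound the average of (6) over independent uniform shifts. With such shifts the pairs $(r_k,Y_k)$ are independent, with common distribution $f(r,y)\,dr\,R(dy)$.

For $0<\delta<1$ define
$$\lambda_\delta(r,y)=\log\sup_{0<u\le\delta}\frac{T_y(r+u)-T_y(r)}{u}.$$
These functions are bounded in absolute value by $2\log C$. By bounded convergence,
$$E\{\lambda_\delta(r_1,Y_1)\}\to E\Big\{\log\frac{f(r_1,Y_1)}{g(s_1,Y_1)}\Big\}=I(A;Y)-I(B;Y)<0\qquad\text{as }\delta\to0.$$
Fix $\delta$ so small that $E\{\lambda_\delta(r_1,Y_1)\}<0$ and $2K\delta\log C<\eta/2$. Let
$$M_N=\max_{0\le k\le N}\ \sum_{j=1}^k\lambda_\delta(r_j,Y_j).$$
The strong law of large numbers and bounded convergence give $E\{M_N\}=o(N)$.

Suppose $0\le u\le\delta e^{-M_N}$, and lift the orbits to the line. Induction on $k$ shows that
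$$0\le r_k(s_0+u)-r_k\le u\exp\Big(\sum_{j<k}\lambda_\delta(r_j,Y_j)\Big)\le\delta.$$
The $k$th factors of $\Lambda(s_0+u)$ and $\Lambda(s_0)$ are therefore equal unless $(r_k,r_k+\delta]$ contains a jump of $\alpha$. The number $N'$ of these exceptional indices has expectation at most $K\delta N$. Integrating over $u$ gives
$$\int_0^1\Lambda(s)\,ds\ \ge\ \delta e^{-M_N}C^{-2N'}\Lambda(s_0).$$
The average of (6) is thus at most
$$\log(1/\delta)+E\{M_N\}+2K\delta N\log C,$$
which is less than $\eta N$ for large $N$. Some fixed choice of shifts does at least as well as the average. ∎

The map $F_y$ by itself is the posterior matching rule of feedback communication, and random shifts have been used in its analysis; see Shayevitz and Feder [17], [18]. That rule makes the outputs independent. Composing it with $G_y^{-1}$ passes a controlled amount of information about each output to the later ones. The inequality $I(A;Y)<I(B;Y)$ says that the composed maps contract on average.

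### C. Proof of Theorem 1

Necessity is Lemma 2. Let $\mu,\nu$ be compatible, with common information $I_0$. If $I_0=0$, both laws are the point mass at $P$ and $\mathcal S$ consists of the independent process. Assume $I_0>0$. For $\epsilon>0$ the set
$$\mathcal S_\epsilon=\Big\{\mathbf X\in\mathcal S:\ \int\Phi\,d\mu_{\mathbf X}>\int\Phi\,d\mu-\epsilon\Big\}$$
is open in $\mathcal S$ by Lemma 3. We shall prove that its ergodic members are dense in $\mathcal S$. Fix $\mathbf X\in\mathcal S$ and an integer $n$, and let $Y=X^n$.

*Step 1: side information for a block.* For $1\le t\le n$ we have $[X_t|X^{t-1}]\preceq\mu$. Let $\Psi_t$ be a corresponding dilation as in (3). Draw $U=(U_1,\dots,U_n)$ uniformly from $[0,1]^n$, and generate the letters in order, drawing $X_t$ from $\Psi_t(\pi(X_t|X^{t-1}),U_t)$. Since $U_t$ is independent of $X^{t-1}$, this reproduces the distribution of $Y$, and
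$$[X_t|U,X^{t-1}]=\mu\qquad\text{for all }t.$$
Generating the letters in the opposite order gives a uniform variable $V$ on $[0,1]^n$ such that $[X_t|V,X_{t+1}^n]=\nu$ for all $t$. We take $U$ and $V$ conditionally independent given $Y$.

We claim that
$$I(U;Y)=I(V;Y)>0.\tag{7}$$
Indeed, $I(U;Y)\ge I(U;X_1)=I_0$ and $I(V;Y)\ge I(V;X_n)=I_0$. This gives positivity, and it settles the case $I_0=\infty$. If $I_0$ is finite, then by the chain rule and (5),
$$I(U;Y)=\sum_{t=1}^n\big[I(X_t;U,X^{t-1})-I(X_t;X^{t-1})\big]=nI_0-D_n.$$
The same computation in reverse order gives $I(V;Y)=nI_0-D_n$.

*Step 2: finite approximations.* Let $\bar U$ be the dyadic cube of a given size that contains $U$. Let $A$ equal $\bar U$ with probability $1-\delta$, and an independent uniformly chosen cube with probability $\delta$. Choose first the cubes and then $\delta>0$ small enough that
$$\Phi(X_t|A,X^{t-1})>\int\Phi\,d\mu-\epsilon/2,\qquad1\le t\le n.\tag{8}$$
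This is possible by martingale convergence and (4), because the conditional entropy $H(\bar U|A)$ tends to $0$ with $\delta$. By convexity of information in the channel and by (7),
$$I(A;Y)\le(1-\delta)I(\bar U;Y)<I(V;Y).$$

Construct $B$ from $V$ in the same way, with its own cube size and noise level. We have $I(B;Y)\ge I(\bar V;Y)-H(\bar V|B)$, and $I(\bar V;Y)$ increases to $I(V;Y)$ as the cubes shrink. We can therefore arrange that $I(B;Y)>I(A;Y)$.

The variables $A,B$ now satisfy the hypotheses of Lemma 5. Since they are obtained from $U$ and $V$ by independent randomization,
$$[X_t|A,X^{t-1}]\preceq\mu,\qquad[X_t|B,X_{t+1}^n]\preceq\nu.\tag{9}$$

*Step 3: a new process.* Apply Lemma 5 with $\eta=\epsilon/4$, and write $Y_k=(X_{k,1},\dots,X_{k,n})$. Let $\mathbf X'$ be the concatenation of independent copies of the word $Y^N$, which has $nN$ letters. This process is ergodic, and by Lemma 4,
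$$\mu_{\mathbf X'}=\frac1{nN}\sum_{k,t}\,[X_{k,t}\,|\,Y^{k-1},X_{k,1},\dots,X_{k,t-1}].$$
If $A_k$ is added to the conditioning, then by (a) and (b) the term with index $(k,t)$ becomes $[X_t|A,X^{t-1}]$. Hence $\mu_{\mathbf X'}\preceq\mu$ by (9). Adding $B_k$ in the backward direction shows in the same way that $\nu_{\mathbf X'}\preceq\nu$. Moreover (4), (8), the chain rule and (c) give
$$\int\Phi\,d\mu_{\mathbf X'}>\int\Phi\,d\mu-\frac\epsilon2-\frac2{nN}\sum_kI(A_k;Y_k|Y^{k-1})\ge\int\Phi\,d\mu-\epsilon.$$
Thus $\mathbf X'\in\mathcal S_\epsilon$.

A window of $m$ consecutive letters of $\mathbf X'$ lies inside a single block $Y_k$ with probability at least $1-m/n$. In that event it is distributed like $X^m$. Consequently $\mathbf X'\to\mathbf X$ as $n\to\infty$, and density is proved.

*Step 4: category.* The sets $\mathcal S_{1/j}$ are open and dense in $\mathcal S$. The hypotheses are symmetric under time reversal, so the same is true of their backward counterparts. The ergodic processes are the extreme points of a compact metrizable convex set, so they form a $G_\delta$, and we have seen that they are dense in $\mathcal S$. By Baire's theorem the intersection of all these sets is a dense $G_\delta$ in $\mathcal S$. By Lemma 1 it consists exactly of the ergodic processes with $\mu_{\mathbf X}=\mu$ and $\nu_{\mathbf X}=\nu$. ∎

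The use of category to turn approximate codings into exact ones is familiar from the approach of Burton and Rothstein [8] to isomorphism theory.

For a finite alphabet, the Markov approximation of order $k$ to $\mathbf X$ has predictive laws $[X_0|X_{-k}^{-1}]$ and $[X_0|X_1^k]$. Every compatible pair is therefore a weak limit of pairs that come from Markov chains of finite order.

## IV. GROWTH RATES OF A CONVEX CORNER

From now on $\mathcal X$ is finite, with at least two letters, and $H$ denotes entropy. Two laws are then compatible iff they have the same mean $P$ and the same average entropy $h=\int H\,d\mu=\int H\,d\nu$. For the laws of a stationary process, $h$ is the entropy rate.

### A. Corners and their polars

A *corner* is a compact convex down-monotone set $\mathcal Q\subset\mathbb R_+^{\mathcal X}$ that contains a strictly positive vector. Equivalently, it is the positive part of the unit ball of a lattice norm. Its polar is the corner
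$$\mathcal Q^\circ=\Big\{m\ge0:\ \sum_xq(x)m(x)\le1\text{ for all }q\in\mathcal Q\Big\}.$$
The duality theorem of Csiszár et al. [13] and Algoet [1, Theorem 15] states that
$$W_{\mathcal Q}(P)+W_{\mathcal Q^\circ}(P)=-H(P).\tag{10}$$
Both terms on the left are finite convex functions on a simplex, and hence upper semicontinuous. Their sum is continuous, so each is continuous.

Let $\bar q(x)=\max_{q\in\mathcal Q}q(x)$, and let $L_{\mathcal Q}(P)=E_P\{\log\bar q(X)\}$ be the growth exponent with perfect foresight. Then $L_{\mathcal Q^\circ}=-L_{\mathcal Q}$.

The *inclusion constant* $\kappa(\mathcal Q,\mathcal Q')$ of two corners is the least $\lambda$ such that $\mathcal Q\subseteq\lambda\mathcal Q'$. It is the norm of the identity map between the two lattices, and
$$\log\kappa(\mathcal Q,\mathcal Q')=\max_P\,[W_{\mathcal Q}(P)-W_{\mathcal Q'}(P)].\tag{11}$$
The right side clearly does not exceed the left. For the converse, choose $q\in\mathcal Q$ and $m\in(\mathcal Q')^\circ$ with $\sum_xq(x)m(x)=\kappa$, and let $P=qm/\kappa$. By (10), the difference in (11) at this $P$ is at least $E_P\{\log(qm)\}+H(P)=\log\kappa$.

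### B. Four ways to compound a corner

We associate with $\mathcal Q$ four corners on $\mathcal X^n$.

- $\mathcal Q_n^{\min}$ is the smallest corner that contains all products $\prod_tq_t(x_t)$ with $q_t\in\mathcal Q$.
- $\mathcal Q_n^\to$ consists of all products $\prod_tq_t(x_t|x^{t-1})$ with $q_t(\cdot|x^{t-1})\in\mathcal Q$. It is the positive unit ball of the mixed norm in which the norm of $\mathcal Q$ is applied to $x_n,x_{n-1},\dots,x_1$ in turn.
- $\mathcal Q_n^\leftarrow$ is the same family with time reversed.
- $\mathcal Q_n^{\max}$ is the polar of $(\mathcal Q^\circ)_n^{\min}$.

Both sequential corners contain $\mathcal Q_n^{\min}$. Summing out one letter at a time shows that both lie in $\mathcal Q_n^{\max}$. The two outer products are studied in [13] and [7]; our labels refer to the sizes of the sets.

For a compatible pair $\mu,\nu$ with mean $P$ and average entropy $h$, define
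$$\begin{aligned}w^\to_{\mathcal Q}&=\int W_{\mathcal Q}\,d\mu,&\qquad w^{\min}_{\mathcal Q}&=\max\{W_{\mathcal Q}(P),\ L_{\mathcal Q}(P)-h\},\\ w^\leftarrow_{\mathcal Q}&=\int W_{\mathcal Q}\,d\nu,&w^{\max}_{\mathcal Q}&=\min\{W_{\mathcal Q}(P)+H(P)-h,\ L_{\mathcal Q}(P)\}.\end{aligned}$$
By (10), $w_{\mathcal Q}^{\max}=-h-w_{\mathcal Q^\circ}^{\min}$.

**Lemma 6.** Let $X^n$ have an arbitrary distribution $R$ on $\mathcal X^n$. The laws $\mu=\frac1n\sum_t[X_t|X^{t-1}]$ and $\nu=\frac1n\sum_t[X_t|X_{t+1}^n]$ are compatible, and
$$W_{\mathcal Q_n^\to}(R)=nw^\to_{\mathcal Q},\quad W_{\mathcal Q_n^\leftarrow}(R)=nw^\leftarrow_{\mathcal Q},\quad W_{\mathcal Q_n^{\min}}(R)\ge nw^{\min}_{\mathcal Q},\quad W_{\mathcal Q_n^{\max}}(R)\le nw^{\max}_{\mathcal Q}.$$

**Proof:** The mean of each law is the average marginal $P$, and the average entropy of each is $h=H(R)/n$. The two equalities follow by optimizing each factor separately.

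Let $q^*$ be log-optimum in $\mathcal Q$ under $P$. The corner $\mathcal Q_n^{\min}$ contains $\prod_tq^*(x_t)$. It also contains $R(x^n)\prod_t\bar q(x_t)$, which is a mixture of products supported on single words. These two selections give the first inequality. The second follows by applying the first to $\mathcal Q^\circ$ and using (10) on $\mathcal X^n$. ∎

For a stationary process with $n$-letter distributions $R_n$, define the growth rates
$$W^i_{\mathcal Q}(\mathbf X)=\lim_n\frac1nW_{\mathcal Q_n^i}(R_n),\qquad i\in\{\min,\to,\leftarrow,\max\}.$$
For $i=\min$ the limit exists by superadditivity. For $i=\max$ it exists by (10), which gives
$$W_{\mathcal Q}^{\max}(\mathbf X)=-h-W_{\mathcal Q^\circ}^{\min}(\mathbf X).\tag{12}$$
By Lemma 6 and martingale convergence, the sequential rates equal $\int W_{\mathcal Q}\,d\mu_{\mathbf X}$ and $\int W_{\mathcal Q}\,d\nu_{\mathbf X}$. The outer rates satisfy $W^{\min}_{\mathcal Q}(\mathbf X)\ge w^{\min}_{\mathcal Q}$ and $W^{\max}_{\mathcal Q}(\mathbf X)\le w^{\max}_{\mathcal Q}$.

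### C. Processes that are nearly extreme for all corners

The last two bounds cannot be improved even when both predictive laws are known.

**Theorem 2.** Let $\mathcal X$ be finite, let $\mu,\nu$ be compatible, and let $\epsilon>0$. There is a stationary ergodic process with $\mu_{\mathbf X}=\mu$ and $\nu_{\mathbf X}=\nu$ such that, for all corners $\mathcal Q$ simultaneously,
$$W_{\mathcal Q}^{\min}(\mathbf X)\le w_{\mathcal Q}^{\min}+\epsilon,\qquad W_{\mathcal Q}^{\max}(\mathbf X)\ge w_{\mathcal Q}^{\max}-\epsilon.$$

**Proof:** By (12) it is enough to prove the first inequality. We discard the letters with $P(x)=0$. Dividing all members of $\mathcal Q$ by $\bar q$ subtracts $L_{\mathcal Q}(P)$ from both sides, so we consider only corners with $\bar q\equiv1$.

*Step 1: construction.* For each word $w$ of length less than $n$, draw $a_w$ from $\mu$ independently. This random tree defines a distribution
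$$a(x^n)=\prod_{t=1}^na_{x^{t-1}}(x_t),$$
whose law we call $\mu_n$. We also write $a(w)$ for the probability of a prefix $w$. If $X^n$ is drawn from $a$, the pairs $(a_{X^{t-1}},X_t)$ are independent, each with distribution $\mu(db)\,b(dx)$. Hence $\mu_n$ has mean $P^n$ and average entropy $nh$. A tree grown backward from $\nu$ defines a law $\nu_n$ with the same mean and average entropy.

Theorem 1 provides an ergodic process on the alphabet $\mathcal X^n$ with predictive laws $\mu_n$ and $\nu_n$. Let $\mathbf X$ be its concatenation. Given that time $0$ has position $t$ in its block, the conditional distribution of $X_0$ given the past is distributed like $a_{X^{t-1}}$. Lemma 4 therefore gives $\mu_{\mathbf X}=\mu$, and likewise $\nu_{\mathbf X}=\nu$.

The corner $\mathcal Q_{kn}^{\min}$ is contained in $(\mathcal Q_n^{\min})_k^\to$. Condition on the position of the blocks, and omit the factors that belong to incomplete blocks, which are at most $1$. It follows that
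$$W_{\mathcal Q}^{\min}(\mathbf X)\le\frac1n\int W_{\mathcal Q_n^{\min}}(a)\,\mu_n(da).\tag{13}$$
We bound the right side for large $n$, uniformly in $\mathcal Q$.

*Step 2: a property of the random tree.* Fix $0<\eta<1$. Call a word *typical* if each of its prefixes $v$, including the word itself, satisfies
$$a(v)\le e^{-|v|h+\eta n},\qquad\big|N_x(v)-|v|P(x)\big|\le\eta n\quad\text{for all }x,$$
where $N_x(v)$ counts the occurrences of $x$ in $v$. By the strong law of large numbers, $X^n$ is typical with probability tending to $1$.

Let $\Gamma$ be the finite set of vectors $\rho\ge0$ whose coordinates are multiples of $\eta$ and that satisfy $\sum_xP(x)\rho(x)\le1+\eta$. Their coordinates are at most $c_1=2/\min_xP(x)$. For a sequence $\rho_1,\dots,\rho_n$ in $\Gamma$, give a typical word $w$ of length $t$ the weight $a(w)\prod_{s\le t}\rho_s(w_s)$. Let $Z_t$ be the sum of these weights and $z_t$ their maximum, with $Z_0=z_0=1$.

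Condition on the vectors $a_v$ with $|v|<t$. This determines the typical words of length $t$ and their weights. The sum $Z_{t+1}$ is at most the sum of these weights multiplied by the variables $\sum_xa_w(x)\rho_{t+1}(x)$. Those variables are independent, lie in $[0,c_1]$, and have mean at most $1+\eta$.

A sum $S$ of independent variables with values in $[0,b]$ satisfies $E\{e^{\eta S/b}\}\le e^{\eta(1+\eta)E\{S\}/b}$. By Markov's inequality, the bound
$$Z_{t+1}\le(1+\eta)^2Z_t+c_1n^2z_t/\eta\tag{14}$$
fails with probability at most $e^{-n^2}$. Call the tree *good* if (14) holds for all $t<n$ and all sequences in $\Gamma^n$. This has probability at least $1-n|\Gamma|^ne^{-n^2}$, which tends to $1$. Neither typicality nor goodness refers to $\mathcal Q$.

*Step 3: the bound for a corner.* Let $q^*$ be log-optimum in $\mathcal Q$ under $P$, and write $W=W_{\mathcal Q}(P)$. The Kuhn–Tucker conditions [1, Theorem 6] state that
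$$\sum_xP(x)\frac{q(x)}{q^*(x)}\le1\qquad\text{for all }q\in\mathcal Q.$$
Since $\mathcal Q$ contains the unit vectors, $P\le q^*\le1$. With $c_0=\sum_x\log(1/P(x))$, every typical word $w$ of length $t$ therefore satisfies
$$\Big|\sum_{s\le t}\log q^*(w_s)-tW\Big|\le c_0\eta n.\tag{15}$$

Given $q_1,\dots,q_n\in\mathcal Q$, round $q_t/q^*$ upward to a vector $\rho_t\in\Gamma$. Then $\rho_t\le(1+\eta)/q^*$. Writing $\gamma=\max\{0,-h-W\}$, we obtain from (15) that
$$z_t\le e^{n\gamma+(2+c_0)\eta n}\qquad\text{for all }t\le n.$$
For a good tree, iteration of (14) gives $Z_n\le e^{n\gamma+(5+c_0)\eta n}$ once $n$ exceeds a bound that depends only on $\eta$ and $P$. Another application of (15) yields
$$\sum_{w\in\mathcal X^n\text{ typical}}a(w)q(w)\le e^{n\beta},\qquad\beta=\max\{W,-h\}+(5+2c_0)\eta,$$
for the product $q=\prod_tq_t$. By linearity and monotonicity this holds for all $q\in\mathcal Q_n^{\min}$.

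Let $\tau$ be the $a$-probability of the typical words of length $n$ if the tree is good, and let $\tau=0$ otherwise. Then $E\{\tau\}\to1$. Since $q\le1$, Jensen's inequality on the typical words gives
$$W_{\mathcal Q_n^{\min}}(a)\le\tau\log(e^{n\beta}/\tau)\le\tau n\beta+1.$$
As $\beta\ge-h$, the right side of (13) is at most $\beta+h(1-E\{\tau\})+1/n$. Finally $\max\{W,-h\}=w_{\mathcal Q}^{\min}$, so it suffices to choose $\eta$ small and then $n$ large. ∎

## V. SHARP COMPARISONS

Theorems 1 and 2 reduce extremal problems over all processes to problems about a single letter. We solve these problems for growth rates and then for general prediction losses. The alphabet is finite throughout.

### A. A single-letter formula

**Theorem 3.** Let $\mathcal Q,\mathcal Q'$ be corners on the same finite alphabet, let $i\in\{\to,\leftarrow,\max\}$, and let $j\in\{\to,\leftarrow,\min\}$. Then
$$\lim_n\frac1n\log\kappa(\mathcal Q_n^i,\mathcal Q'^{\,j}_n)=\sup_{\mathbf X}\,[W^i_{\mathcal Q}(\mathbf X)-W^j_{\mathcal Q'}(\mathbf X)]=\max_{\mu,\nu}\,[w^i_{\mathcal Q}-w^j_{\mathcal Q'}],$$
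where $\mathbf X$ ranges over stationary ergodic processes and $(\mu,\nu)$ over compatible pairs. The supremum is attained if $i,j\in\{\to,\leftarrow\}$.

**Proof:** The compatible pairs form a compact set on which $w^i_{\mathcal Q}-w^j_{\mathcal Q'}$ is continuous, so the maximum exists. By (11) and Lemma 6, every term of the sequence on the left is at most this maximum. Applying (11) to the $n$-letter distributions of a process shows that the lower limit of the sequence is at least the supremum. The supremum is at least the maximum by Theorem 2. Attainment in the sequential cases follows from Theorem 1. ∎

### B. Time reversal

Let $\mathcal V$ be the finite-dimensional space of functions on $\Delta$ of the form
$$g(a)=\sum_xa(x)v(x)-\theta H(a),\qquad v\in\mathbb R^{\mathcal X},\ \theta\in\mathbb R.$$
Two laws are compatible iff they give the same integral to every $g\in\mathcal V$. For continuous $\varphi,\psi$, apply the minimax theorem to $\int(\varphi-g)\,d\mu+\int(g-\psi)\,d\nu$ on the compact convex set of all pairs of laws. Together with Theorem 1 this gives
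$$\max_{\mathbf X}\Big[\int\varphi\,d\mu_{\mathbf X}-\int\psi\,d\nu_{\mathbf X}\Big]=\inf_{g\in\mathcal V}\Big[\max_\Delta(\varphi-g)+\max_\Delta(g-\psi)\Big].\tag{16}$$

A *weighted $\ell_p$ ball*, for $1\le p\le\infty$, is a corner $\mathcal B=\{q\ge0:\|qe^{-v}\|_p\le1\}$. Its log-optimum selection under $a$ is $e^va^{1/p}$. Thus $W_{\mathcal B}$ is the function $g$ above with $\theta=1/p$.

**Theorem 4.** For any corners $\mathcal Q,\mathcal Q'$ on the same finite alphabet,
$$\lim_n\kappa(\mathcal Q_n^\to,\mathcal Q'^{\,\leftarrow}_n)^{1/n}=\exp\max_{\mathbf X}\,[W_{\mathcal Q}^\to(\mathbf X)-W_{\mathcal Q'}^\leftarrow(\mathbf X)]=\inf_{\mathcal B}\ \kappa(\mathcal Q,\mathcal B)\,\kappa(\mathcal B,\mathcal Q'),$$
where $\mathcal B$ ranges over all weighted $\ell_p$ balls, $1\le p\le\infty$. In particular (2) holds. The forward and backward rates of $\mathcal Q$ agree for all ergodic processes iff $\mathcal Q$ is a weighted $\ell_p$ ball.

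**Proof:** The first equality is part of Theorem 3. Apply (16) with $\varphi=W_{\mathcal Q}$ and $\psi=W_{\mathcal Q'}$. We show that the infimum may be restricted to $0\le\theta\le1$.

For $\theta\le0$ the function $W_{\mathcal Q}-g$ is convex. Its maximum is attained at a vertex of $\Delta$, where $H$ vanishes, so this maximum does not depend on $\theta$. Raising $\theta$ to $0$ can only decrease $g-W_{\mathcal Q'}$.

For $\theta\ge1$ the function $g-W_{\mathcal Q'}$ is convex by (10), so its maximum likewise does not depend on $\theta$. Lowering $\theta$ to $1$ can only decrease $W_{\mathcal Q}-g$.

We may therefore take $g=W_{\mathcal B}$, and the second equality follows from (11). Setting $\mathcal Q'=\mathcal Q$ and rescaling $\mathcal B$ gives (2).

A weighted $\ell_p$ ball has no gap, by (2). Conversely, if the gap vanishes then (16) places $W_{\mathcal Q}$ in the closed subspace $\mathcal V$. Convexity of $W_{\mathcal Q}$ and $W_{\mathcal Q^\circ}$ forces $0\le\theta\le1$. Hence $W_{\mathcal Q}=W_{\mathcal B}$ for some weighted $\ell_p$ ball, and $\mathcal Q=\mathcal B$ by (11). ∎

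Mixed $\ell_p$ norms do not depend on the order of the variables, so any factorization through a weighted $\ell_p$ ball bounds the cost of reversing that order. Theorem 4 says that, on the exponential scale, no better bound exists.

### C. The smallest and the largest products

Let $H_{\mathcal Q}=L_{\mathcal Q}-W_{\mathcal Q}$ be the growth lost through lack of foresight. By (10), $H_{\mathcal Q}+H_{\mathcal Q^\circ}=H$. For side information $Y$ let $H_{\mathcal Q}(X|Y)=E\{H_{\mathcal Q}(\pi(X|Y))\}$. The value of side information in the sense of [1] is $W_{\mathcal Q}(X;Y)=H_{\mathcal Q}(P)-H_{\mathcal Q}(X|Y)$.

**Theorem 5.** For every corner $\mathcal Q$ on a finite alphabet,
$$\begin{aligned}\sup_{\mathbf X}\,[W^{\max}_{\mathcal Q}(\mathbf X)-W^{\min}_{\mathcal Q}(\mathbf X)]&=\max_P\ \min\{H_{\mathcal Q}(P),\,H_{\mathcal Q^\circ}(P)\},\\ \sup_{\mathbf X}\,[W^{\to}_{\mathcal Q}(\mathbf X)-W^{\min}_{\mathcal Q}(\mathbf X)]&=\max_{(X,Y)}\ \min\{W_{\mathcal Q}(X;Y),\,H_{\mathcal Q^\circ}(X|Y)\},\\ \sup_{\mathbf X}\,[W^{\max}_{\mathcal Q}(\mathbf X)-W^{\to}_{\mathcal Q}(\mathbf X)]&=\max_{(X,Y)}\ \min\{W_{\mathcal Q^\circ}(X;Y),\,H_{\mathcal Q}(X|Y)\}.\end{aligned}$$
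Here $(X,Y)$ ranges over single letters with arbitrary side information. The formulas remain true with $\leftarrow$ in place of $\to$. Each quantity is also the exponential growth rate of the corresponding inclusion constant.

**Proof:** Apply Theorem 3. From the definitions,
$$w^{\max}_{\mathcal Q}-w^{\min}_{\mathcal Q}=\min\{h,\ H(P)-h,\ H_{\mathcal Q}(P),\ H_{\mathcal Q^\circ}(P)\}.$$
The value $h=H(P)/2$ is attained by revealing $X$ with probability $1/2$. The smaller of the last two entries is at most $H(P)/2$, so the first formula follows.

For the other two, take $\mu=[X|Y]$, which is compatible with itself. Substitution in $w^\to_{\mathcal Q}-w^{\min}_{\mathcal Q}$ and $w^{\max}_{\mathcal Q}-w^\to_{\mathcal Q}$ gives the stated minima. ∎

The second formula is the most that sequential adaptation can gain over mixtures of fixed schedules.

For the $\ell_p$ ball on $m$ letters, with conjugate exponent $p'$, the first gap is $\min(1/p,1/p')\log m$ and the other two equal $(\log m)/(pp')$. For $p=2$ the third gap agrees with the fourth-root law of Cao, He, Li and Wang [9] for the ratio between the Frobenius and spectral norms of nonnegative tensors.

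### D. Prediction under a general loss

Consider a decision problem in which the minimum expected loss under a distribution $a$ is a continuous function $\varphi(a)$. Taking $\psi=\varphi$ in (16), and noting that $\mathcal V$ contains the constants, we find that the largest difference between the optimum forward and backward losses is exactly
$$2\min_{g\in\mathcal V}\ \max_\Delta|\varphi-g|.\tag{17}$$
The two losses agree for all ergodic processes iff $\varphi$ is a multiple of entropy plus a linear function.

As an illustration, let $e$ and $e'$ be the minimum error probabilities for guessing a binary letter from the past and from the future. Let $h_2$ denote binary entropy in bits. A law with error probability $e$ has average entropy between $2e$ and $h_2(e)$ bits, see Feder and Merhav [14]. Mixtures of an erasure channel and a symmetric channel with uniform input attain every value in this interval. By Theorem 1, the pairs $(e,e')\in[0,\frac12]^2$ that occur for ergodic binary processes are precisely those for which the two intervals meet:
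$$2e\le h_2(e'),\qquad2e'\le h_2(e).$$
The largest possible value of $e'-e$ is $\frac12\log_2\frac54\approx0.161$, attained at $e=\frac15$.

The same extremes occur for random fields. If two translation invariant total orders on $\mathbb Z^d$ are different, some vector $v$ is positive in the first and negative in the second. Place independent copies of the process of Theorem 1 along the cosets of $\mathbb Zv$. The resulting stationary field has predictive law $\mu$ in the first order and $\nu$ in the second.

For binary fields, Cohen, Merhav and Weissman [11] proved that a change of scan alters the optimum loss by at most twice the uniform distance from $\varphi$ to the functions $\alpha H+\beta$. If $\varphi$ is symmetric in the two letters, symmetrizing $g$ shows that their bound equals (17). It is therefore attained, already by reversing the direction of a raster scan.
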